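# The phase transition of Cauchy principal component analysis in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked covariance model, classical principal component analysis (PCA) detects a spike precisely when its strength exceeds $\sqrt{p/n}$. Cauchy PCA is a robust alternative with a Gaussian efficiency of about 60%, so one expects it to need a stronger spike. We prove that its threshold is exactly that of classical PCA in three regimes: when $p/n$ tends to any sufficiently small positive constant, when $p/n\to0$, and when $p/n\to\infty$. In the first regime, recovery above the threshold survives the addition of a positive fraction of arbitrary outliers. In the second, we find the limiting angle explicitly and show that Cauchy PCA strictly outperforms projection pursuit with the median absolute deviation at every supercritical signal strength. In the third, we also show that the Cauchy scores collapse onto two points. The proofs use full replica symmetry breaking in the associated spin glass models.

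## 1 Introduction

A robust procedure usually pays for its protection against outliers with a larger variance on clean data. In fixed dimension this cost is a constant factor. In high dimension it may be far more serious, because estimation of a principal direction has a phase transition: below a critical signal strength, the estimate is asymptotically orthogonal to the truth. If robustness raises the critical strength, a robust method will miss components that classical PCA finds.

We study this question for the Cauchy PCA of Fayomi, Pantazis, Tsagris and Wood (2022), which selects the projection whose maximized Cauchy likelihood is smallest. The method was proposed for high-dimensional data. Its authors derived its influence function and found in simulations that it compares favourably with standard projection pursuit.

Write the strength of the spike as $\tau\sqrt{p/n}$, with $p/n$ small. For $\tau>1$, the squared cosine between the classical estimate and the truth tends to $1-1/\tau^2$. The influence function suggests $1-1.67/\tau^2$ for Cauchy PCA, and hence a threshold at $\tau\approx1.29$. We show that this formula holds only for $\tau$ above about $2.26$, and that the true threshold is $\tau=1$. This is not automatic: we also exhibit robust scales with arbitrarily large thresholds.

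Section 2 sets out the model and the results that we quote. Section 3 states the main theorems, Section 4 evaluates the formulas, and Section 5 concludes. The longer proofs are in the Appendix.

### 1.1 Literature review on high-dimensional robust PCA

Li and Chen (1985) introduced robust PCA by projection pursuit. Cui, He and Ng (2003) and Croux and Ruiz-Gazen (2005) obtained limit laws and influence functions in fixed dimension, and Bali et al. (2011) proved consistency for functional data.

The transition for classical PCA is due to Baik, Ben Arous and Péché (2005) and Paul (2007); see Feldman (2023) for extreme aspect ratios. Couillet (2015) treated M-estimators of scatter by reducing them to random matrix models. Ivkov and Schramm (2026) designed robust algorithms for planted spike models. A projection pursuit estimator instead maximizes a non-quadratic, non-concave random function. We know of no earlier determination of the threshold or the limiting angle for a robust estimator of this kind.

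Projection pursuit on pure noise was studied by Bickel, Kur and Nadler (2018), Montanari and Zhou (2024), and Huang, Sellke and Sun (2026). We rely on Montanari and Zhou, and on the spin glass results listed in Section 2.3.

The mechanism behind our theorems is known in physics. Toulouse (1980) argued that marginal stability fixes the ferromagnetic boundary of the Sherrington–Kirkpatrick (SK) model; see Pei (2026) for recent rigorous work. Javanmard, Montanari and Ricci-Tersenghi (2016) discuss the corresponding prediction for maximum likelihood in $\mathbb Z_2$ synchronization. Our contribution is to prove that this mechanism governs Cauchy PCA.

## 2 Preliminaries on Cauchy PCA and the spiked model

We observe
$$x_i=\mu_0+\Sigma^{1/2}z_i,\qquad \Sigma=I_p+\theta vv^T,\qquad i=1,\dots,n,$$
where $\|v\|=1$ and the $z_i$ are independent $N(0,I_p)$ vectors. All the estimators are translation invariant, so we take $\mu_0=0$. The matrices $X$ and $Z$ have rows $x_i^T$ and $z_i^T$. Throughout, $n,p\to\infty$, the letters $u,w$ denote unit vectors, and $N$ is standard normal with density $\varphi$.

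### 2.1 The Cauchy index

For a real random variable $C$ with $E\log(1+C^2)<\infty$, put
$$\rho_\sigma(x)=\log\frac{\sigma^2+x^2}{\sigma},\qquad \Phi(C)=\inf_{\mu\in\mathbb R,\ \sigma>0}E\rho_\sigma(C-\mu).$$
For $c\in\mathbb R^n$, $\Phi(c)$ refers to the empirical law of the coordinates. The maximized Cauchy log-likelihood is $-n\Phi(c)-n\log\pi$. Thus a *Cauchy principal direction* $\hat u$ is any global maximizer of $\Phi(Xu)$.

We have $\Phi(aC+b)=\Phi(C)+\log|a|$. With $w=\Sigma^{1/2}u/\|\Sigma^{1/2}u\|$, this gives
$$\Phi(Xu)=\Phi(Zw)+\tfrac12\log\big(1+\theta(u^Tv)^2\big)=\Phi(Zw)-\tfrac12\log\Big(1-\frac{\theta}{1+\theta}(w^Tv)^2\Big).\tag{1}$$

The next lemma quantifies the unimodality found by Copas (1975), using the Möbius geometry of the Cauchy family (McCullagh, 1996).

**Lemma 2.1.** *Fix $\sigma>0$ and set*
$$\omega(x)=\frac{x-i\sigma}{x+i\sigma},\qquad d_1=|E\omega(C)|,\qquad d_2=\tfrac12\big(1-|E\omega(C)^2|\big).$$
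*If $d_2>0$ and $d_1\le d_2/4$, then*
$$0\le E\rho_\sigma(C)-\Phi(C)\le 2d_1^2/d_2.$$
*Moreover, the infimum defining $\Phi(C)$ may be restricted to pairs $(\mu',\sigma')$ with $\sup_x|\rho_{\sigma'}(x-\mu')-\rho_\sigma(x)|\le1/2$.*

*Proof.* The quantity $\exp\{\rho_{\sigma'}(x-\mu')-\rho_\sigma(x)\}$ is a positive quadratic form of determinant one, evaluated at $(x,\sigma)/\sqrt{x^2+\sigma^2}$. Every such form occurs. It can therefore be written as $\cosh t+K\sinh t$, where $K=\operatorname{Re}(e^{i\beta}\omega(x))$, and $t\ge0$ and $\beta$ parametrize $(\mu',\sigma')$.

Fix $\beta$ and let $\ell(t)=E\log(\cosh t+K\sinh t)$. Then $\ell(0)=0$, $\ell'(0)\ge-d_1$, and
$$\ell''(t)=E\frac{1-K^2}{(\cosh t+K\sinh t)^2}\ge d_2e^{-2t}.$$
So $\ell'\ge-d_1$ everywhere, and $\ell'\ge0$ beyond $t_0=2d_1/d_2\le1/2$. Both claims follow, since $|\log(\cosh t+K\sinh t)|\le t$. ∎

### 2.2 The covariance function

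Define $\sigma_0\approx0.612$ by $E[\sigma_0^2/(\sigma_0^2+N^2)]=1/2$, and write $\rho=\rho_{\sigma_0}$. At this scale $E\omega(N)=0$. If $N_q$ is standard normal with correlation $q$ to $N$, set
$$\xi(q)=\operatorname{Cov}\big(\rho(N),\rho(N_q)\big).$$
Then $\xi^{(j)}(q)=E\rho^{(j)}(N)\rho^{(j)}(N_q)$ for $j\ge1$. The function $\xi$ is an even power series with nonnegative coefficients, and $\xi''(0)=(EN\rho'(N))^2=1$.

**Proposition 2.1.** *The function $(\xi'')^{-1/2}$ has a strictly negative second derivative on $[0,1]$. Also, $\xi'(1)=\sigma_0^{-2}-1<2$.*

The proof is in Appendix A1.

### 2.3 Results quoted from the literature

Below, $B$ is a standard Brownian motion and controls are progressively measurable.

**(F1) Spherical ground states** (Chen and Sen, 2017, Theorem 1). Let $\bar\xi$ be a polynomial with nonnegative coefficients and no terms of degree below two. Let $G$ be a centred Gaussian process on the unit sphere of $\mathbb R^p$ with covariance $\bar\xi(w^Tw')/p$. Then
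$$2E\max_w\{G(w)+h\,w^Tv\}\to\min_\lambda\Big\{h^2\lambda(0)+\int_0^1\big(\bar\xi''\lambda+1/\lambda\big)\,dq\Big\},$$
where $\lambda$ ranges over continuous, positive, concave, nonincreasing functions on $[0,1]$.

**(F2) The Parisi formula for the spherical perceptron** (OpenAI, 2026; we state it in its customary form, predicted by Györgyi and Reimann, 2000). Let $p/n\to\gamma\in(0,\infty)$, let $h$ be bounded and continuous, and let $dw$ be the uniform probability on the sphere. Then $n^{-1}\log\int\exp\{\sum_ih(z_i^Tw)\}\,dw$ converges in probability to
$$\inf_\zeta\Big\{\sup_aE\Big[h\Big(B_1+\int_0^1\zeta a\,dt\Big)-\frac12\int_0^1\zeta a^2dt\Big]+\frac\gamma2\int_0^1\Big(\frac1{\int_t^1\zeta}-\frac1{1-t}\Big)dt\Big\}.$$
Here $a$ is a bounded control, and $\zeta:[0,1]\to[0,1]$ is nondecreasing and equal to one near $t=1$.

**(F3) Attainable projections** (Montanari and Zhou, 2024, Corollary 3.1). Let $p/n\to\gamma\in(0,\infty)$ and $0<q<1$. Suppose that $F$ is differentiable, $EF(B_q)^2=\gamma q$, $EF'(B_q)^2\le\gamma$, and that the control $\phi$ satisfies $E\phi_t^2\le\gamma$. Then there are data-dependent unit vectors $w$ such that the empirical law of $Zw$ converges weakly, in probability, to the law of
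$$B_q+F(B_q)+\int_q^1(1+\phi_t)\,dB_t.$$
Their statement allows an arbitrary deterministic weight in the stochastic integral. An initial interval of zero weight supplies the Brownian bridge on $[0,q]$, so $\phi$ may depend on the whole past of $B$.

**(F4) The SK model.** Let $W$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$, and let $g\sim N(0,I_n)$ be independent of it. The maximum of $s^TWs/(2n)+h\,g^Ts/n$ over $s\in\{\pm1\}^n$ converges, in mean and in probability, to
$$\mathcal S(h)=\inf_m\Big\{Ef^m(0,hN)-\frac12\int_0^1tm(t)\,dt\Big\}.$$
Here $m\ge0$ is nondecreasing and integrable, and
$$f^m(t,x)=\sup_{|a|\le1}E\Big[\Big|x+B_1-B_t+\int_t^1ma\Big|-\frac12\int_t^1ma^2\Big].$$
See Auffinger and Chen (2017); the Gaussian field is the degree-one term covered by Panchenko (2014).

For $h=0$, let $m$ be the minimizer, $f=f^m$, and $dX_t=mf_x(t,X_t)dt+dB_t$ with $X_0=0$. Then $f_{xx}$ is positive, bounded and continuous away from $t=1$, and
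$$a_t^*:=f_x(t,X_t)=\int_0^tf_{xx}(s,X_s)\,dB_s\quad\text{satisfies}\quad E(a^*_t)^2=t,\qquad 0\le t<1.$$
This is H.-B. Chen (2026, Theorem 1.3, Proposition 3.2, Lemmas 3.1 and 3.3), building on Lopatto (2026).

**(F5) Contiguity** (Onatski, Moreira and Hallin, 2013; Perry et al., 2018). Let $v$ be uniform on the sphere. If $p/n\to\gamma\in(0,\infty)$ and $\theta<\sqrt\gamma$, the law of $X$ is contiguous to that of $Z$. If $W$ is as in (F4) and $\tau<1$, the law of $W+\tau vv^T$ is contiguous to that of $W$.

Result (F2) and the last part of (F4) come from recent preprints. The former is used only for Theorem 3.1, as an upper bound, and the latter only for Theorem 3.3(ii).

## 3 The phase transition of Cauchy PCA

### 3.1 Dimension proportional to the sample size

**Theorem 3.1.** *There is $\gamma_0>0$ such that the following holds when $p/n\to\gamma\in(0,\gamma_0)$ and $\theta$ is fixed.*

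*(i) If $\theta<\sqrt\gamma$, then $\hat u^Tv\to0$ in probability.*

*(ii) If $\theta>\sqrt\gamma$, there are $a,\epsilon_0>0$ such that, with probability tending to one, $(\hat u^Tv)^2\ge a$. On the same event, this bound holds after the addition of any set of at most $\epsilon_0n$ points to the sample.*

The threshold is exactly the classical one, with no correction in $\gamma$. Below it, no consistent test for the spike exists, by (F5). The added points in (ii) may depend on $v$ and on the data, and may have any norm. A single such point can send the classical estimate to any direction.

*Proof.* We construct the limiting law of the best projection of pure noise. We then show that a small squared overlap $r$ with $v$ can be obtained at a cost of about $\frac{r\sqrt\gamma}{2(1+\sqrt\gamma)}$ in the index, whereas by (1) it gains about $\frac{r\theta}{2(1+\theta)}$. The details are in Appendices A2 and A3. ∎

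### 3.2 The limiting angle when $p/n\to0$

Define
$$M(\tau)=\max_{0\le q\le1}\Big\{q-\frac{\xi'(q)}{\tau^2}\Big\}.\tag{2}$$

**Theorem 3.2.** *Let $p/n\to0$ and $\theta\sqrt{n/p}\to\tau\in(0,\infty)$. Then $(\hat u^Tv)^2\to M(\tau)$ in probability. The limit is unchanged by the addition of $o(\sqrt{np})$ arbitrary points.*

The proof is in Appendix A5. Since $\xi'(q)\ge q$ and $\xi'(q)=q+O(q^3)$, we have $M(\tau)>0$ if and only if $\tau>1$.

**Remark 3.1.** The choice $q=1$ in (2) gives $1-E\rho'(N)^2/\tau^2$, the prediction of the influence function. It is optimal only when $\tau^2\ge\xi''(1)\approx5.13$. For weaker signals the estimator does strictly better than that prediction.

For comparison, let $\hat u_\alpha$ maximize the $\alpha$-quantile of the absolute deviations of the projections from their median. Maximization up to a factor $1+o(\sqrt{p/n})$ suffices. The case $\alpha=1/2$ is projection pursuit with the median absolute deviation (MAD). Define $b$ by $P(|N|\le b)=\alpha$, and let
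$$\xi_\alpha'(q)=\frac{e^{-b^2/(1+q)}-e^{-b^2/(1-q)}}{2b^2e^{-b^2}\sqrt{1-q^2}}=q+\frac{(3-b^2)^2}{6}q^3+\cdots.\tag{3}$$
This series has nonnegative coefficients (Appendix A5). Let $M_\alpha$ be given by (2) with $\xi_\alpha'$ in place of $\xi'$.

**Proposition 3.1.** *In the setting of Theorem 3.2, without outliers, $(\hat u_\alpha^Tv)^2\le M_\alpha(\tau)+o_P(1)$. Moreover, for every $\tau$ there is $\alpha>0$ such that $\hat u_\alpha^Tv\to0$ in probability.*

**Corollary 3.1.** *For every $\tau>1$, $M_{1/2}(\tau)<M(\tau)$. For large $\tau$, $1-M(\tau)=\xi'(1)\tau^{-2}$, whereas $1-M_{1/2}(\tau)\ge c\tau^{-4/3}$ for a constant $c>0$.*

*Proof.* For the MAD, $b^2<1/2$. By (3) and Proposition 2.1,
$$\xi'(q)\le q+(\xi'(1)-1)q^3<q+q^3\le\xi_{1/2}'(q),\qquad 0<q\le1.$$
For $\tau>1$ the maximum defining $M_{1/2}$ is attained at some $q>0$, which gives the first claim. For $q\ge1/2$, (3) is at least a constant times $(1-q)^{-1/2}$. Minimizing $1-q+\xi_{1/2}'(q)/\tau^2$ gives the second. ∎

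### 3.3 Many more variables than observations

Let $g=Zv$ be the vector of standardized true scores. Let $\hat c$ be the score vector $X\hat u$, standardized to mean zero and variance one, and put $\hat r=|g^T\hat c|/n$.

**Theorem 3.3.** *Let $p/n\to\infty$ and $\theta=o(p/n)$.*

*(i) The scores collapse onto two points: $n^{-1}\sum_i(|\hat c_i|-1)^2\to0$ in probability.*

*(ii) Suppose $\theta\sqrt{n/p}\to\tau\in(0,\infty)$. If $\tau<1$, then $\hat r\to0$ in probability. If $\tau>1$, there is $a>0$ with $P(\hat r\ge a)\to1$.*

*(iii) If $\theta\sqrt{n/p}\to\infty$, then $\hat r^2\to2/\pi$ in probability.*

The proof is in Appendix A6. The threshold in (ii) is again that of the classical scores. Part (i) holds even when $\theta=0$, so two clusters in the Cauchy scores of very wide data need not indicate two populations.

## 4 Numerical results

The table gives limiting angles in degrees when $p/n\to0$. The entries are evaluations of the formulas, not simulations.

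| $\tau$ | Classical PCA | Cauchy PCA | MAD (lower bound) |
|---|---|---|---|
| $\le1$ | 90 | 90 | 90 |
| 1.5 | 41.8 | 54.3 | 63.3 |
| 3 | 19.5 | 25.5 | 40.1 |
| 10 | 5.7 | 7.4 | 17.1 |

The ordering of the two robust methods agrees with the experiments of Fayomi et al. (2022), although those use different dimensions and a different covariance model.

## 5 Conclusion

In each of the three regimes, replacing the Gaussian likelihood by the Cauchy likelihood leaves the detection threshold unchanged. When $p/n$ is small it also protects against arbitrary added outliers. When $p/n\to0$ it is strictly more accurate than the MAD at every supercritical signal strength.

Two questions remain open. We expect Theorem 3.1 to give the threshold for every $\gamma$, but our proof covers only $\gamma<\gamma_0$, with $\gamma_0$ not explicit. Also, the theorems concern the global solution of the minimax likelihood problem, and do not say whether the fixed-point iteration of Fayomi et al. finds it.

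## Appendix

### A1 Proof of Proposition 2.1

Put $K=\xi''$. We must show $2KK''-3K'^2>0$. The Hermite expansion gives $K(q)=\sum_kc_kq^{2k}$, with $c_k=(E\rho^{(2k+2)}(N))^2/(2k)!$. From $\rho'(x)=2\int_0^\infty e^{-\sigma_0t}\sin(tx)\,dt$ we get
$$|E\rho^{(2k+2)}(N)|=2\int_0^\infty t^{2k+1}e^{-\sigma_0t-t^2/2}dt=2^{k+1}\int_0^\infty y^ke^{-y}e^{-\sigma_0\sqrt{2y}}dy.$$
Now $e^{-\sigma_0\sqrt{2y}}=Ee^{-yT}$, where $T$ is the Brownian hitting time of level $\sigma_0$. Hence
$$c_k=4\,\frac{4^kk!^2}{(2k)!}\,\nu_k^2,\qquad \nu_k=E(1+T)^{-k-1},$$
and $(\nu_k)$ is log-convex.

The successive ratios of $4^kk!^2/\{(2k)!(k+1)\}$ are $\{1+k/(2(k+1)^2)\}^{-1}$. They equal $1$ at $k=0$ and $8/9$ at $k=1$, and increase thereafter. So $c_k=b_ke_k$, where $b_0=8/9$, $b_k=k+1$ for $k\ge1$, and $(e_k)$ is positive and log-convex.

For $l\ge1$, the coefficient of $q^{2l-2}$ in $2KK''-3K'^2$ is $4\sum_{i+j=l}c_ic_jh_{ij}$, where $h_{ij}=l^2-l/2-5ij$. Along $i+j=l$, both $h_{ij}$ and $e_ie_j$ are nonincreasing functions of $ij$. Thus there is $e_*>0$ with $(e_ie_j-e_*)h_{ij}\ge0$ for all these pairs, and it suffices to show $\sum b_ib_jh_{ij}>0$. Using
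$$\sum_{i+j=l}(i+1)(j+1)=\binom{l+3}3,\qquad\sum_{i+j=l}i(i+1)j(j+1)=4\binom{l+3}5,$$
we obtain
$$\sum_{i+j=l}b_ib_jh_{ij}=\frac l2\binom{l+3}3-\frac29(l+1)\Big(l^2-\frac l2\Big)=\frac{l(l+1)(3l^2+7l+22)}{36}>0.$$
All the series converge at $q=1$, because $\rho$ has bounded derivatives of every positive order. This proves the first claim.

Gaussian integration by parts gives
$$\xi'(1)=4E\frac{N^2}{(\sigma_0^2+N^2)^2}=2E\frac{1-N^2}{\sigma_0^2+N^2}=\sigma_0^{-2}-1.$$
The increasing function $E[\sigma^2/(\sigma^2+N^2)]$ equals $\sigma P(N>\sigma)/\varphi(\sigma)$. By Sampford's (1953) inequality it is less than $4\sigma/(3\sigma+\sqrt{\sigma^2+8})$, which equals $1/2$ at $\sigma^2=1/3$. Hence $\sigma_0^2>1/3$. ∎

### A2 The effect of outliers

For any Lipschitz $h$, symmetrization, the contraction inequality and Gaussian concentration give, with probability tending to one,
$$\sup_w\Big|\frac1n\sum_ih(z_i^Tw)-Eh(N)\Big|\le C_h\sqrt{p/n}.\tag{4}$$

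**Lemma A.1.** *Let $p/n$ stay below a sufficiently small absolute constant, and let $\theta$ be bounded. There are $\epsilon_1,C>0$ such that the following hold with probability tending to one.*

*(a) The map $u\mapsto\Phi(Xu)$ is $C$-Lipschitz.*

*(b) If any points $y_1,\dots,y_k$ are added, with $\epsilon=k/(n+k)\le\epsilon_1$, then every Cauchy direction $\tilde u$ of the enlarged sample satisfies*
$$\Phi(X\tilde u)\ge\min_{\|u-\hat u\|\le2\delta}\Phi(Xu)-C\epsilon\log(1/\delta),\qquad0<\delta\le\tfrac12.$$

*Proof.* Apply (4) to the real and imaginary parts of $\omega$ and $\omega^2$, at scale $\sigma_0$. For all $w$, the vector $Zw$ then has $d_1\le d_2/8$, with $d_2$ bounded below. By Lemma 2.1, $\Phi(Zw)$ is an infimum over pairs with $\sigma'\ge\sigma_0e^{-1/2}$. Since $\|Z\|\le2\sqrt n$ with probability tending to one, (a) follows from (1).

For small $\epsilon_1$, Lemma 2.1 applies at scale $\sigma_0\|\Sigma^{1/2}u\|$ to both the clean and the enlarged projections. Restricting both infima as in that lemma shows that the index of the enlarged sample is
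$$(1-\epsilon)\Phi(Xu)+\epsilon\Psi(u)+O(\epsilon),\qquad\Psi(u)=\frac1k\sum_j\log\big(1+(u^Ty_j)^2\big),\tag{5}$$
uniformly in $u$ and in the added points.

We finish with an averaging argument of Remez type. Let $u_t=(\hat u+t\tilde u)/\|\hat u+t\tilde u\|$ for $|t|\le\delta$, so that $\|u_t-\hat u\|\le2\delta$. The average of $\log|a+tb|$ over this interval is at least $\log|b|+\log\delta-1$. Therefore, for every $y$, the average of the nonnegative quantity $\log(1+(u_t^Ty)^2)$ is at least $\log(1+(\tilde u^Ty)^2)-C\log(1/\delta)$. So some $t$ has $\Psi(u_t)\ge\Psi(\tilde u)-C\log(1/\delta)$. Comparing (5) at $\tilde u$ and at $u_t$ proves (b). ∎

### A3 Proof of Theorem 3.1

Write $\eta=\sqrt\gamma$.

**Step 1: construction of a marginally stable solution.** For a small $\delta>0$, let $\mathcal D$ consist of the triples $(m,c,\sigma)$ in which $m:[0,1]\to[0,\delta]$ is 1-Lipschitz, $0\le c\le\delta$, and $|\sigma-\sigma_0|\le\sigma_0/2$. This set is compact and convex. For each triple, solve
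$$f_t+\tfrac12\big(f_{xx}+mf_x^2\big)=0,\qquad f(1,x)=\max_a\{\rho_\sigma(x+ca)-ca^2/2\}.\tag{6}$$

For small $\delta$, the map $y\mapsto y-c\rho_\sigma'(y)$ has a smooth inverse $y(x)$, and $f_x(1,x)=\rho_\sigma'(y(x))$ has bounded derivatives of every order. With $P_s$ the heat semigroup, $\psi=f_x$ must solve
$$\psi(t)=P_{1-t}\psi(1)+\frac12\int_t^1m(s)\,\partial_xP_{s-t}\big[\psi(s)^2\big]ds.$$
Since $\|\partial_xP_s\|\le s^{-1/2}$ in the supremum norm, the right side is a contraction on a ball of $C([0,1];C_b^8)$ when $\delta$ is small. Thus $f$ exists and is even in $x$, and $f_x$ depends continuously on the triple in this norm.

Let $dV_t=mf_x(t,V_t)dt+dB_t$ with $V_0=0$, and write $f_j(t)=\partial_x^jf(t,V_t)$. By evenness, $f_1(0)=f_3(0)=0$. Itô's formula gives
$$df_1=f_2\,dB,\qquad df_2=-mf_2^2\,dt+f_3\,dB,\qquad df_3=-3mf_2f_3\,dt+f_4\,dB.\tag{7}$$
Hence $A=Ef_2^2$, $Ef_2^3$ and $Ef_3^2$ depend continuously on the triple as elements of $C^1[0,1]$, and
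$$A'=Ef_3^2-2mEf_2^3.$$
When $m=c=0$ we have $f_j(t)=E[\rho_\sigma^{(j)}(B_1)\mid B_t]$, so $f_2(0)=EN\rho_\sigma'(N)>0$ and $A\ge f_2(0)^2$. After reducing $\delta$, both $A$ and $f_2(0)$ are therefore bounded below by a positive constant on $\mathcal D$.

Put $Y=V_1+cf_1(1)$. This variable is symmetric, $|Y-B_1|\le C(\|m\|_\infty+c)$, and $\rho_\sigma'(Y)=f_1(1)$. Define a new triple by
$$\tilde m=\frac{\eta Ef_3^2}{2A^{3/2}+2\eta Ef_2^3},\qquad\tilde c=\eta A(1)^{-1/2},\qquad E\frac{\tilde\sigma^2}{\tilde\sigma^2+Y^2}=\frac12.$$
Here $\|\tilde m\|_{C^1}+\tilde c=O(\eta)$ and $\tilde\sigma-\sigma_0=O(\|m\|_\infty+c)$. For small $\delta$, and then small $\eta$, this is a continuous self-map of $\mathcal D$. Schauder's theorem gives a fixed point, which we use from now on.

At the fixed point $2mA^{3/2}=\eta A'$. Consequently
$$\lambda(t):=c+\int_t^1m=\eta A(t)^{-1/2}.\tag{8}$$
As $\eta\to0$, the fixed points tend to $(0,0,\sigma_0)$, where $Ef_j^2=\xi^{(j)}$. Hence
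$$m/\eta\to\frac{\xi'''}{2(\xi'')^{3/2}}=-\big((\xi'')^{-1/2}\big)'\quad\text{in }C^1[0,1].$$
By Proposition 2.1, **$m$ is increasing** for all small $\eta$. Choose $\gamma_0$ so that this holds, Lemma A.1 applies, and $|E\omega(Y)^2|<1$ at scale $\sigma$. By symmetry and the choice of $\sigma$, we also have $E\omega(Y)=0$.

**Step 2: three identities.** Put $\phi_t=\lambda(t)f_2(t)$. Integration by parts and (8) give
$$Y=\int_0^1(1+\phi_t)\,dB_t,\qquad E\phi_t^2=\gamma,\qquad\phi_0=\eta.\tag{9}$$

Next, $\rho_\sigma(Y)=f(1,V_1)+cf_1(1)^2/2$ and $Ef(1,V_1)=f(0,0)+\frac12\int mEf_1^2$. Since $Ef_1(t)^2=\int_0^tA$, we get
$$E_*:=E\rho_\sigma(Y)=f(0,0)+\frac12\int_0^1\lambda A\,dt=f(0,0)+\frac\gamma2\int_0^1\frac{dt}\lambda.\tag{10}$$

Finally, the equation for $\sigma$ says that $EY\rho_\sigma'(Y)=1$. By the Itô isometry, this reads $\int_0^1(Ef_2+\lambda A)\,dt=1$. The integrand is constant, because $(Ef_2)'=-mA$ by (7), while $(\lambda A)'=(\gamma/\lambda)'=mA$. Evaluating it at zero yields
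$$f_2(0)=\frac1{1+\eta}.\tag{11}$$

**Step 3: an upper bound for pure noise.** Apply (F2) with $h=\beta\min(\rho_\sigma,L)$. Take $\zeta=m/\beta$ before $t_\beta=1-c/\beta$, and $\zeta=1$ afterwards. This is admissible for large $\beta$ because $m$ is increasing.

Replace the control $a$ by $\beta a$ and divide the functional by $\beta$. By Cauchy–Schwarz, a displacement $d$ produced during $[t_\beta,1]$ costs at least $d^2/(2c)$. The control term is therefore at most
$$\sup_aE\Big[f\Big(1,B_1+\int_0^{t_\beta}ma\Big)-\frac12\int_0^{t_\beta}ma^2\Big]\le f(0,0),$$
by (6) and Itô's formula. The second term is at most $\frac\gamma2\int_0^1\lambda^{-1}+o(1)$ as $\beta\to\infty$.

With probability tending to one, $\|Z\|\le2\sqrt n$. On this event $n^{-1}\sum_i\min(\rho_\sigma(z_i^Tw),L)$ is $O(1)$-Lipschitz in $w$, and the error of truncating at $L$ tends to zero uniformly as $L\to\infty$. A cap of radius $r$ has measure at least $(r/3)^p$. Restricting the integral in (F2) to a cap around the maximizer, and letting $\beta\to\infty$, $r\to0$ and $L\to\infty$, we obtain from (10)
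$$\max_w\Phi(Zw)\le\max_w\frac1n\sum_i\rho_\sigma(z_i^Tw)\le E_*+o_P(1).\tag{12}$$

**Step 4: a lower bound with a spike.** Let $T(\theta)=\max_u\Phi(Xu)$. The process $\Phi(Zw)$ has a rotation-invariant law. It depends only on the centred rows, so it is independent of their mean $\bar z$. We may therefore replace $v$ by $\bar z/\|\bar z\|$ in the last expression of (1) without changing the law of $T(\theta)$. Note that $\|\bar z\|\to\eta$.

For small $q$, put $s=q^{1/4}$. Apply (F3) with the control in (9) and
$$F(x)=\eta\big(\sqrt{1-s}\,x+\sqrt{qs}\big).$$
The resulting law is that of $U=Y-\Delta+\eta\sqrt{qs}$, where
$$\Delta=\eta\big(1-\sqrt{1-s}\big)B_q+R,\qquad R=\int_0^q(\phi_t-\eta)\,dB_t.$$
By (7), $Ef_3(t)^2=O(t)$, so $\|\phi_t-\eta\|_{L^2}=O(t)$. Hence $\|R\|_{L^2}=O(q^{3/2})$ and $E\Delta^2=O(q^{3/2})$. By (11),
$$E[\rho_\sigma'(Y)B_q]=\int_0^qEf_2\,dt=\frac q{1+\eta}+O(q^2).$$
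Taylor's formula now gives
$$E\rho_\sigma(Y-\Delta)=E_*-\frac{\eta}{2(1+\eta)}q^{5/4}+O(q^{3/2}),\qquad|E\omega(Y-\Delta)|^2=O(q^{3/2}).$$

Let $w$ be the vector supplied by (F3). The empirical second moment of $Zw$ is bounded with probability tending to one, so empirical averages of Lipschitz functions converge. In particular $\bar z^Tw\to EU$, and thus $(w^T\bar z/\|\bar z\|)^2\to q^{5/4}$. Applying Lemma 2.1 to the values $z_i^Tw-EU$ and using (1), we conclude that
$$T(\theta)\ge E_*+\frac12\Big(\frac\theta{1+\theta}-\frac\eta{1+\eta}\Big)q^{5/4}-O(q^{3/2})-o_P(1).\tag{13}$$

**Step 5: conclusion.** If $\theta>\eta$, a small fixed $q$ in (13) gives $T(\theta)\ge E_*+3a_0$ with probability tending to one, for some $a_0>0$. By (1) and (12), every $u$ with $\Phi(Xu)\ge T(\theta)-a_0$ then has $\theta(u^Tv)^2\ge2a_0$. By Lemma A.1, this includes every $\tilde u$ obtained by adding at most $\epsilon_0n$ points, for small $\epsilon_0$. This proves (ii).

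If $\theta<\eta$, choose $\theta'\in(\theta,\eta)$. The law of $T(\theta')$ does not depend on $v$, so (F5) and (12) give $T(\theta')\le E_*+o_P(1)$. Letting $q\to0$ in (13) gives $T(\theta)\ge E_*-o_P(1)$. Using the same $Z$ for both models, (1) shows that $T(\theta')-T(\theta)$ is at least a positive constant times $(\hat w^Tv)^2$, where $\hat w$ corresponds to $\hat u$. Thus $\hat w^Tv\to0$, which proves (i). ∎

### A4 A Gaussian approximation

The next lemma uses Lindeberg's method, as applied to spin glasses by Chatterjee (2005).

**Lemma A.2.** *Let $d\to\infty$ and $k/d\to\infty$, and let $z_1,\dots,z_k$ be independent $N(0,I_d)$ vectors. Suppose $E\chi(N)=0$ and $Ee^{t|\chi(N)|}<\infty$ for some $t>0$. Put*
$$H(w)=(kd)^{-1/2}\sum_{i=1}^k\chi(z_i^Tw),$$
*and let $G$ be the centred Gaussian process with the same covariance. For sets $\mathcal T$ of unit vectors with $\log|\mathcal T|=O(d)$, uniformly in deterministic functions $a$,*
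$$\max_{\mathcal T}(H+a)-E\max_{\mathcal T}(G+a)\to0\quad\text{in }L^1.$$

*Proof.* Replace the maximum by $(\beta d)^{-1}\log\sum_we^{\beta d(H+a)}$, at a cost $O(1/\beta)$. Exchange the $k$ summands of $H$ one at a time for Gaussian processes with the same covariance.

Let $\langle\cdot\rangle$ be the Gibbs average without the summand being exchanged. That summand contributes $\log\langle e^D\rangle$, where $D(w)=\beta\sqrt{d/k}\,\chi(z_i^Tw)$ or its Gaussian counterpart. For $0\le t\le1$, Jensen's inequality and Chebyshev's association inequality give
$$\frac{\langle|D|^3e^{tD}\rangle}{\langle e^{tD}\rangle}\le\langle|D|^3e^{|D|}\rangle\langle e^{|D|}\rangle\le\langle|D|^3e^{2|D|}\rangle.$$
Taylor's formula therefore yields
$$\log\langle e^D\rangle=\langle D\rangle+\tfrac12\big(\langle D^2\rangle-\langle D\rangle^2\big)+O\big(\langle|D|^3e^{2|D|}\rangle\big).$$
Since $D$ is independent of the Gibbs weights, the first two terms have the same mean in both cases. The total change in expectation is $O(\beta^2\sqrt{d/k})$.

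Also $|\log\langle e^D\rangle|\le\langle e^{|D|}-1\rangle$, so by the Efron–Stein inequality the smoothed maximum has variance $O(1/d)$. Let $d\to\infty$ and then $\beta\to\infty$. ∎

### A5 Proofs of Theorem 3.2 and Proposition 3.1

Now write $\eta=\sqrt{p/n}$, and use Lemma A.2 with $(d,k)=(p,n)$.

**Step 1: linearization.** By (4) and Lemma 2.1,
$$\Phi(Zw)=E\rho(N)+\eta H(w)+O_P(\eta^2)$$
uniformly in $w$, with $\chi=\rho-E\rho(N)$. The increments of $H$ are sub-Gaussian with parameter $C\|w-w'\|/\sqrt p$. Dudley's inequality gives
$$\lim_{\delta\to0}\limsup_nE\sup_{\|w-w'\|\le\delta}|H(w)-H(w')|=0.\tag{14}$$

For the quantile scale $S_\alpha$, let $D_w(t)$ be the empirical distribution function of $Zw$ minus the normal one. The Vapnik–Chervonenkis (VC) inequality gives $\sup_{w,t}|D_w(t)|=O_P(\eta)$. Hence both the median and $S_\alpha-b$ are uniformly $O_P(\eta)$.

For a class of sets of VC dimension $O(p)$, each of probability at most $\delta\le1/2$, the expected uniform deviation is
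$$O\big(\eta\sqrt{\delta\log(1/\delta)}+\eta^2\log(1/\delta)\big)$$
(Giné and Koltchinskii, 2006). So $D_w$ oscillates by $o_P(\eta)$ on shrinking intervals, uniformly in $w$. In the equation defining $S_\alpha$ the median cancels to first order, leaving
$$2\varphi(b)(S_\alpha-b)+D_w(b)-D_w(-b)=o_P(\eta).$$
Thus $\log S_\alpha(Zw)=\log b+\eta H(w)+o_P(\eta)$ uniformly, now with
$$\chi(x)=\frac{\alpha-\mathbf 1\{|x|\le b\}}{2b\varphi(b)}.$$
The same deviation bound, applied to differences of slabs, gives (14). The function $\xi_\alpha(q)=E\chi(N)\chi(N_q)$ is an even power series with nonnegative coefficients, and differentiating the bivariate normal probability gives (3).

In both cases, by scale equivariance as in (1), the estimator maximizes
$$H(w)+\frac\tau2(w^Tv)^2\tag{15}$$
up to $o_P(1)$, and $\|u-w\|\to0$ uniformly. By Lemma A.1(b) and (14), this remains true for Cauchy PCA after the addition of $o(\sqrt{np})$ points, since then $\epsilon=o(\eta)$.

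**Step 2: reduction to a scalar problem.** Let $\bar\xi$ denote $\xi$ or $\xi_\alpha$, and let $\bar\xi_K$ be its truncation at degree $K$. In both cases $\bar\xi(1)-\bar\xi(q)\le C\sqrt{1-q}$. Dudley's inequality then shows that $G$ satisfies (14). It also shows that the part of $G$ of degree above $K$ has expected supremum tending to zero as $K\to\infty$, uniformly in $p$.

Applying Lemma A.2 on nets of the sphere, and then (F1), we obtain
$$2\max_w\{H(w)+\sqrt y\,|w^Tv|\}\to\Gamma(y)=\lim_K\Gamma_K(y),$$
$$\Gamma_K(y)=\min_\lambda\Big\{y\lambda(0)+\int_0^1\big(\bar\xi_K''\lambda+1/\lambda\big)\Big\}.$$
Here we used that $H$ is even. The convergence is locally uniform, because all these functions are 2-Lipschitz in $\sqrt y$.

Since $\tau r^2/2=\max_{h\ge0}\{h|r|-h^2/(2\tau)\}$, the following holds for any approximate maximizer $\hat w$ of (15): the distance from $\tau^2(\hat w^Tv)^2$ to the set of maximizers of $\Gamma(y)-y/\tau$ on $[0,\tau^2]$ tends to zero in probability. Let $y_*$ be such a maximizer.

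**Step 3: the upper bound.** Define
$$y(\ell)=\max_{0\le q\le1}\{q/\ell^2-\bar\xi'(q)\}.$$
This function is continuous and nonincreasing in $\ell>0$, and $y(1/\tau)$ equals $\tau^2M(\tau)$ or $\tau^2M_\alpha(\tau)$. By compactness, its analogue $y_K(\ell)$ for $\bar\xi_K$ decreases to $y(\ell)$.

Let $y_1>y(\ell)$, and take $K$ so large that $y_1>y_K(\ell)$. If $\lambda$ is admissible and $\lambda(0)>\ell$, then $\min(\lambda,\ell)$ is admissible. This replacement lowers the functional at $y_1$ by
$$\int_\ell^{\lambda(0)}\big[y_1+\bar\xi_K'(q_r)-q_r/r^2\big]dr\ge0,$$
where $q_r$ is the length of the interval $\{\lambda>r\}$. So we may assume $\lambda(0)\le\ell$ at $y_1$. Passing to the limit in $K$,
$$\Gamma(y_2)\le\Gamma(y_1)+\ell(y_2-y_1)\quad\text{whenever }y_2>y_1>y(\ell).$$
If $y_*>y(1/\tau)$, choose $\ell<1/\tau$ and $y_1$ with $y(\ell)<y_1<y_*$. The last inequality then contradicts the maximality of $y_*$. Hence $y_*\le y(1/\tau)$, for both indices.

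**Step 4: the lower bound for Cauchy PCA.** Here $\bar\xi_K''/\xi''\to1$ uniformly, so $\Gamma$ is given by the variational formula with $\xi$ itself. Subject to $\lambda\le r$, the integrand is minimized pointwise by
$$\lambda_r=\min\{r,(\xi'')^{-1/2}\}.$$
This function is admissible by Proposition 2.1, and $\lambda_r(0)=r$ for $r\le1$. Let $\Lambda(r)=\int_0^1(\xi''\lambda_r+1/\lambda_r)$. Then
$$\Gamma(y)=\min_{0<r\le1}\{yr+\Lambda(r)\},\qquad\Lambda'(r)=-\int_0^1(r^{-2}-\xi'')_+\,dq=-y(r).$$
For $\ell\le1$, the minimum at $y=y(\ell)$ is thus attained at $r=\ell$. Consequently
$$\Gamma(y)\le\Gamma(y(\ell))+\ell\,(y-y(\ell))\quad\text{for all }y\ge0.$$
If $y_*<y(1/\tau)$, then $\tau>1$, and we can choose $\ell\in(1/\tau,1)$ with $y(\ell)>y_*$. This again contradicts maximality. So $y_*=\tau^2M(\tau)$, which proves Theorem 3.2.

**Step 5: small quantiles.** Every admissible $\lambda$ satisfies $\lambda(q)\ge(1-q)\lambda(0)$, so $\int\bar\xi_K''\lambda\ge\lambda(0)\bar\xi_K(1)$. Using the minimizer at $y=0$ as a trial function and letting $K\to\infty$, we get
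$$\Gamma(y)\le\Gamma(0)+y\,\Gamma(0)/\xi_\alpha(1).$$
As $b\to0$, $\xi_\alpha(1)$ is of order $1/b$. The increments of $G$ have variance at most $Cb^{-2}\min(b,\|w-w'\|)/p$, so Dudley's inequality gives $\Gamma(0)\le C\sqrt{b^{-1}\log(1/b)}$. Thus $\Gamma(0)/\xi_\alpha(1)<1/\tau$ for small $\alpha$, which forces $y_*=0$. This completes the proof of Proposition 3.1. ∎

### A6 Proof of Theorem 3.3

**Step 1: two-point scores.** Let $Z_\perp$ be the $n\times(p-1)$ matrix of coordinates orthogonal to $v$, and put
$$\widetilde W=\frac{Z_\perp Z_\perp^T-(p-1)I_n}{\sqrt{n(p-1)}}.$$
This matrix is independent of $g$, and $\|\widetilde W\|=O_P(1)$. Hence
$$\mathcal K:=\frac{XX^T}p=\frac{Z_\perp Z_\perp^T+(1+\theta)gg^T}{p}=I_n+o_P(1)$$
in operator norm. A maximizer $\hat u$ lies in the row space of $X$. We parametrize that space by $c=\sqrt n\,Xu/\|Xu\|$, so that
$$\Phi(Xu)=\text{const}+\Phi(c)-\tfrac12\log\big(c^T\mathcal K^{-1}c/n\big),\qquad\|c\|^2=n.\tag{16}$$

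There is $\kappa>0$ such that
$$\log(1+x^2)\le\log2+\tfrac12(x^2-1)-\kappa(|x|-1)^2.$$
Indeed, the gap in the tangent inequality for the logarithm, divided by $(|x|-1)^2$, is positive and has positive limits as $|x|\to1$ and $|x|\to\infty$. Taking $(\mu,\sigma)=(0,1)$ gives the first inequality below. Applying it to the standardized version of $c$ gives the second:
$$\Phi(c)\le\log2-\frac\kappa n\sum_i(|c_i|-1)^2,\qquad\Phi(c)\le\log2+\tfrac12\log(1-\bar c^2).\tag{17}$$

Conversely, Cauchy–Schwarz gives $\rho_\sigma(a-\mu)+\rho_\sigma(b-\mu)\ge2\log|a-b|$. Sum this around a cycle of alternating signs, inserting one zero if $n$ is odd. It follows that
$$\Phi_n^*:=\max_{\|c\|^2=n}\Phi(c)\ge(1-2/n)\log2.$$
By (16), the maximizing vector $c$ has $\Phi(c)\ge\Phi_n^*-o_P(1)$. By (17), it has mean $o_P(1)$ and lies within $o_P(\sqrt n)$ of a sign vector $\hat s$. Hence so does $\hat c$, which proves (i).

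**Step 2: reduction to the cube.** In case (ii), put $\varepsilon=\sqrt{n/p}$. Then (16) equals
$$\text{const}+\Phi(c)+\varepsilon Q(c)+o_P(\varepsilon),\qquad Q(c)=\frac{c^T\widetilde Wc}{2n}+\frac\tau2\Big(\frac{g^Tc}n\Big)^2,$$
uniformly in $c$. In case (iii), the same expansion holds with $\varepsilon=\theta n/p$ and $Q(c)=\frac12(g^Tc/n)^2$.

Choose $s^*$ uniformly among the maximizers of $Q$ on $\{\pm1\}^n$. The law of $Q$ is invariant under sign changes of the coordinates. So $s^*$ is uniform on the cube and has mean $o_P(1)$.

Let $c^*$ attain $\Phi_n^*$. By (17), some permutation of $c^*$ lies within $o_P(\sqrt n)$ of $s^*$. This permutation has index exactly $\Phi_n^*$, so comparing it with the maximizer of (16) gives
$$Q(\hat s)\ge Q(s^*)-o_P(1).$$
In case (iii), this says that $\hat r=n^{-1}\sum_i|g_i|+o_P(1)\to\sqrt{2/\pi}$, as claimed.

In case (ii), apply Lemma A.2 conditionally on $g$, with $(d,k)=(n,p-1)$ and $\chi(x)=(x^2-1)/2$. It allows us to replace $\widetilde W$ by the GOE matrix of (F4). As in Step 2 of A5, $\tau\hat r$ then approaches the set of maximizers of $\mathcal S(h)-h^2/(2\tau)$ over $h\ge0$. It remains to prove
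$$\mathcal S(h)\le\mathcal S(0)+\frac{h^2}2,\qquad\liminf_{h\to0}\frac{\mathcal S(h)-\mathcal S(0)}{h^2}\ge\frac12.\tag{18}$$
The first inequality makes zero the only maximizer when $\tau<1$. The second excludes zero from the closed set of maximizers when $\tau>1$.

**Step 3: proof of (18).** For $\tau<1$, (F5) implies $\max_h\{\mathcal S(h)-h^2/(2\tau)\}=\mathcal S(0)$. Letting $\tau\uparrow1$ gives the first inequality.

For the second we use martingale duality, as in El Alaoui, Montanari and Sellke (2021). Let $a$ be a martingale with $|a|\le1$ and $Ea_t^2\ge t$, in a filtration in which $N$ is known at time zero. Use $a$ as the control in (F4), together with $|x|\ge a_1x$. For every $m$ this gives
$$Ef^m(0,hN)\ge E[a_1(hN+B_1)]+\frac12\int_0^1mEa_t^2\,dt,$$
and hence
$$\mathcal S(h)\ge E[a_1(hN+B_1)].\tag{19}$$
Equality holds for $h=0$ and $a=a^*$, because $a^*$ is the optimal control, $a_1^*X_1=|X_1|$, and $E(a_t^*)^2=t$. The last identity also gives $f_{xx}(0,0)=1$. Therefore $E[a_1^*B_q]/q\to1$ as $q\to0$.

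Fix $q\in(0,1)$. Realize $hN+B_t$ as $B'_{h^2+t}$, for a Brownian motion $B'$. With $r^2=1+h^2/q$, define a Brownian motion $\tilde B$ by
$$\tilde B_t=\begin{cases}r^{-1}B'_{r^2t},&t\le q,\\ \tilde B_q+B'_{t+h^2}-B'_{q+h^2},&t\ge q.\end{cases}$$
Construct $a^*$ from $\tilde B$, and let $a_t$ be the conditional expectation of $a_1^*$ given $B'$ up to time $t+h^2$. That information includes $\tilde B$ up to time $t$, so $Ea_t^2\ge t$. Since $hN+B_1=\tilde B_1+(r-1)\tilde B_q$, inequality (19) yields
$$\mathcal S(h)\ge\mathcal S(0)+\big(\sqrt{1+h^2/q}-1\big)E[a_1^*\tilde B_q].$$
Letting $h\to0$ and then $q\to0$ proves (18). ∎

## References

Auffinger, A. and Chen, W.-K. (2017). Parisi formula for the ground state energy in the mixed $p$-spin model. *Ann. Probab.* 45.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

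Bali, J. L., Boente, G., Tyler, D. E. and Wang, J.-L. (2011). Robust functional principal components: a projection-pursuit approach. *Ann. Statist.* 39.

Bickel, P. J., Kur, G. and Nadler, B. (2018). Projection pursuit in high dimensions. *PNAS* 115.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chen, H.-B. (2026). FRSB in the SK spin glass: convergence to full-interval support at zero temperature. arXiv:2607.18032.

Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* 350.

Copas, J. B. (1975). On the unimodality of the likelihood for the Cauchy distribution. *Biometrika* 62.

Couillet, R. (2015). Robust spiked random matrices and a robust G-MUSIC estimator. *J. Multivariate Anal.* 140.

Croux, C. and Ruiz-Gazen, A. (2005). High breakdown estimators for principal components: the projection-pursuit approach revisited. *J. Multivariate Anal.* 95.

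Cui, H., He, X. and Ng, K. W. (2003). Asymptotic distributions of principal components based on robust dispersions. *Biometrika* 90.

El Alaoui, A., Montanari, A. and Sellke, M. (2021). Optimization of mean-field spin glasses. *Ann. Probab.* 49.

Fayomi, A., Pantazis, Y., Tsagris, M. and Wood, A. T. A. (2022). Cauchy robust principal component analysis with applications to high-dimensional data sets. arXiv:2211.03181.

Feldman, M. J. (2023). Spiked singular values and vectors under extreme aspect ratios. *J. Multivariate Anal.* 196.

Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* 34.

Györgyi, G. and Reimann, P. (2000). Beyond storage capacity in a single model neuron: continuous replica symmetry breaking. *J. Stat. Phys.* 101.

Huang, B., Sellke, M. and Sun, N. (2026). Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.

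Ivkov, M. and Schramm, T. (2026). Easy, robust approximate message passing for planted spike models. arXiv:2606.00500.

Javanmard, A., Montanari, A. and Ricci-Tersenghi, F. (2016). Phase transitions in semidefinite relaxations. *PNAS* 113.

Li, G. and Chen, Z. (1985). Projection-pursuit approach to robust dispersion matrices and principal components. *J. Amer. Statist. Assoc.* 80.

Lopatto, P. (2026). Full replica symmetry breaking in the Sherrington–Kirkpatrick model. arXiv:2607.11756.

McCullagh, P. (1996). Möbius transformation and Cauchy parameter estimation. *Ann. Statist.* 24.

Montanari, A. and Zhou, K. (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, version of May 2025.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

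OpenAI (2026). The free energy of the spherical random perceptron. Preprint of 24 September, github.com/openai/math.

Panchenko, D. (2014). The Parisi formula for mixed $p$-spin models. *Ann. Probab.* 42.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

Pei, Y. R. (2026). Vertical and reentrant ferromagnetic boundaries below the Nishimori point. arXiv:2609.37479.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.

Toulouse, G. (1980). On the mean field theory of mixed spin glass–ferromagnetic phases. *J. Physique Lett.* 41.
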